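\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}

\title{A Median-Free Linear-Time Algorithm for the Familywise Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raja, Eshraghi, Prabhakar, Blacher, Bao and Wang recently showed that $\calO(K)$ operations suffice,
in the worst case, to evaluate the familywise (FW) loss on $K$ classes together with a subgradient.
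Both of their proofs call the median-of-medians algorithm. We give a shorter proof of the same theorem
that computes no median and quotes no outside result. The pivots come from a merge sort that throws
away every other entry, and their quality follows from $\frac14+\frac18+\frac1{16}+\cdots=\frac12$.
The resulting algorithm is deterministic, has no recursion, and accepts arbitrary real logits.
\end{abstract}

\section{Introduction}

A classifier evaluates its loss once per sample in every training step, so the cost of the loss
matters when there are many classes. For cross entropy this cost is plainly linear in the number of
classes $K$. For the \emph{familywise (FW) loss} of \citet{duchi2018} it is less clear, because the
definition involves sorting. Given logits $\bfz\in\bbR^K$ and a label $y\in\{1,\dots,K\}$, the loss is
\begin{equation}\label{eq:loss}
  \calL(\bfz,y)=1-z_y+\max_{1\le\kappa\le K}\frac{z_{(1)}+\dots+z_{(\kappa)}-1}{\kappa},
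\end{equation}
where $z_{(1)}\ge\dots\ge z_{(K)}$ are the sorted logits.

\citet[Theorem~3.6]{raja2026} proved that the loss and a subgradient nevertheless cost only
$\calO(K)$. They identify the maximum in \eqref{eq:loss} with the root of a monotone function, and
locate the root by a search that pivots on medians. The step that beats sorting is delegated to the
selection algorithm of \citet{blum1973}. That algorithm is a second pivoting search, which obtains its
own pivots by calling itself. Written out in full, the proof therefore has one search nested inside
another and a recurrence with two recursive terms.

\textbf{Our contributions}. We prove the same theorem (Theorem~\ref{thm:main}) from the definition,
in under a page (Appendix~\ref{app:proofs}). We keep the outer search and simplify both things on
which it depends.

\emph{The pivot.} We remove the inner search. A fixed schedule of merges, each followed by deleting
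alternate entries, already yields a good enough pivot (Lemma~\ref{lem:pivot}). This is the main
simplification.

\emph{The test.} We compare the pivot with the maximum in \eqref{eq:loss} directly
(Lemma~\ref{lem:test}). No root has to be constructed, shown to be unique, or matched with the
maximum, and no unimodality property is needed.

\section{Related work}

\textbf{Computing the FW loss}.
\citet{fathony2016} studied the loss as a maximum over sets of classes and evaluated it by sorting.
The closest work to ours is \citet{raja2026}. Their first proof of the linear bound goes through an
identity between the maximum in \eqref{eq:loss} and the threshold of projection onto the simplex.
Their second is a binary search over $\kappa$, justified by bitonicity of the terms in the maximum.
Our Lemma~\ref{lem:test} is the part of their identity that an algorithm needs. We derive it by
clearing denominators, the standard device of fractional programming \citep{dinkelbach1967}.

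\textbf{Projection onto the simplex}.
The outer search, which stores only the count and sum of the entries known to be large, goes back to
\citet{brucker1984}; see also \citet{kiwiel2008}. The median-free methods that we know of have weaker
guarantees. Random pivots give linear time in expectation \citep{duchi2008}. The iterations of
\citet{michelot1986} and \citet{condat2016} are quadratic in the worst case; see \citet{liu2026} for a
recent analysis. Bucketing is linear for numbers of fixed precision \citep{perez2020}, as is the GPU
kernel of \citet{raja2026}.

\textbf{Selection and approximate quantiles}.
The simple variants of median of medians due to \citet{chen2019} and \citet{serang2023} retain its
two recursive calls. Our pivot comes from a different line of work. Merging sorted lists and keeping
alternate entries is an idea of \citet{munro1980}. Letting the lists grow from level to level, so that
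the errors are summable, is used in the linear-time construction of $\varepsilon$-approximations
\citep{matousek1995,chazelle1996} and in the quantile sketch of \citet{karnin2016}.
Lemma~\ref{lem:pivot} is a stripped-down, one-dimensional instance of this merge-and-reduce method,
and we claim no credit for the method. What we add is an instance whose entire analysis is one
paragraph, and its use in place of selection for the FW loss.

\section{A Median-Free Algorithm for the Familywise Loss}\label{sec:algorithm}

As in \citet{raja2026}, arithmetic is exact, and an arithmetic operation or a comparison takes unit
time. Lists may contain repeated values, which are always counted with multiplicity.

\begin{definition}
For a nonempty set $S\subseteq\{1,\dots,K\}$ let
$H_{\bfz}(S):=\frac{1}{|S|}\bigl(\sum_{j\in S}z_j-1\bigr)$. The \emph{threshold} and the
\emph{active set} of $\bfz$ are
\[
  \tau:=\max_{S\neq\emptyset}H_{\bfz}(S),\qquad A:=\{j: z_j>\tau\}.
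\]
\end{definition}

Among sets of a given size, the largest logits have the largest sum. Hence \eqref{eq:loss} reads
\begin{equation}\label{eq:subsets}
  \calL(\bfz,y)=1-z_y+\max_{S\ne\emptyset}H_{\bfz}(S)=1-z_y+\tau .
\end{equation}
We first explain how to compare a pivot with $\tau$, then how to choose the pivot, and then put the
two together.

\subsection{Comparing a pivot with the threshold}

\begin{lemma}[Threshold test]\label{lem:test}
A real number $t$ satisfies $t\le\tau$ if and only if $\sum_{j:\,z_j>t}(z_j-t)\ge1$.
Moreover, $A\neq\emptyset$ and $H_{\bfz}(A)=\tau$.
\end{lemma}
\noindent\emph{Proof:} Appendix~\ref{app:test}.
\emph{Idea:} multiply the inequality $t\le H_{\bfz}(S)$ by $|S|$.

\subsection{A pivot from merging and thinning}

\begin{definition}[Thinned pivot]\label{def:pivot}
Given $N=4^h$ numbers, where $h\ge0$ is an integer, regard them as $N$ lists of length one. Perform
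the following round $h$ times:
\begin{quote}
Merge the lists four at a time, in descending order. Then \emph{thin} each merged list by keeping
only the entries in positions $2,4,6,\dots$
\end{quote}
After round $i$ there are $4^{h-i}$ sorted lists of length $2^i$. The \emph{thinned pivot} is the
entry in position $\lceil 2^h/4\rceil$ of the single list that remains.
\end{definition}

Figure~\ref{fig:example} shows an example.

\begin{figure}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Input & 3\ \ 14\ \ 9\ \ 6 & 16\ \ 1\ \ 11\ \ 8 & 5\ \ 12\ \ 2\ \ 15 & 10\ \ 7\ \ 13\ \ 4\\
Round 1 & 14\ \ \textbf{9}\ \ 6\ \ \textbf{3} & 16\ \ \textbf{11}\ \ 8\ \ \textbf{1}
        & 15\ \ \textbf{12}\ \ 5\ \ \textbf{2} & 13\ \ \textbf{10}\ \ 7\ \ \textbf{4}\\
Round 2 & \multicolumn{4}{c}{12\ \ \textbf{11}\ \ 10\ \ \textbf{9}\ \ 4\ \ \textbf{3}\ \ 2\ \ \textbf{1}}\\
\bottomrule
\end{tabular}
\caption{Definition~\ref{def:pivot} with $N=16$. Bold entries survive thinning. The final list is
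$11,9,3,1$, and the pivot is $11$.}
\label{fig:example}
\end{figure}

\begin{lemma}[Pivot]\label{lem:pivot}
The thinned pivot $p$ of $N=4^h$ real numbers is computed in $\calO(N)$ time. At least $N/4$ of the
numbers are $\ge p$, and at least $N/4$ are $\le p$.
\end{lemma}
\noindent\emph{Proof:} Appendix~\ref{app:pivot}.
\emph{Idea:} thinning a list of length $L$ lowers the fraction of entries above any given level by at
most $1/L$, and never raises it. The successive lengths are $4,8,16,\dots$, so the total drop is less
than $\frac12$.

\subsection{Linear-time computation}

Write $\mathbf{1}_S\in\{0,1\}^K$ for the indicator vector of a set $S$.

\begin{theorem}\label{thm:main}
For every $K\ge1$, $\bfz\in\bbR^K$ and $y\in\{1,\dots,K\}$, Algorithm~\ref{alg:main} returns
$\calL(\bfz,y)$ and the vector $\frac{1}{|A|}\mathbf{1}_A-\mathbf{1}_{\{y\}}$, which is a subgradient
of $\calL(\cdot,y)$ at $\bfz$. Its worst-case running time is $\calO(K)$.
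\end{theorem}
\noindent\emph{Proof:} Appendix~\ref{app:main}.
\emph{Idea:} the list $U$ holds the logits whose side of $\tau$ is still unknown. An iteration costs
$\calO(N)$ and settles at least $N/4$ of them, so the cost per logit is constant.

\begin{algorithm}[ht]
\caption{FW loss and subgradient with thinned pivots}
\label{alg:main}
\begin{algorithmic}[1]
\Require Logits $\bfz\in\bbR^K$, label $y$
\State $U\gets(z_1,\dots,z_K)$;\quad $c\gets0$;\quad $s\gets0$
\While{$U$ is not empty}
  \State $N\gets$ the largest power of $4$ that is at most $|U|$
  \State $p\gets$ the thinned pivot of the first $N$ entries of $U$
  \State $V\gets(u\in U: u\ge p)$;\quad $c'\gets c+|V|$;\quad $s'\gets s+\sum_{u\in V}u$
  \If{$s'-c'p\ge1$}
    \State $U\gets(u\in U:u>p)$ \Comment{here $p\le\tau$}
  \Else
    \State $U\gets(u\in U:u<p)$;\quad $(c,s)\gets(c',s')$ \Comment{here $p>\tau$}
  \EndIf
\EndWhile
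\State $t\gets(s-1)/c$
\State \Return $1-z_y+t$ \ and \ $\frac1c\mathbf{1}_{\{j:\,z_j>t\}}-\mathbf{1}_{\{y\}}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Theorem~\ref{thm:main} is Theorem~3.6 of \citet{raja2026} in full, and the subgradient is the one
given by their threshold identity. Nothing is assumed about ties, about the precision or spacing of
the logits, or about the form of $K$.
\end{remark}

\section{Discussion}

Table~\ref{tab:comparison} lists what each proof requires. The three proofs search in essentially the
same way. They differ in how much must be established before the search can run.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Why the test is valid & Where the pivot comes from\\
\midrule
\citet{raja2026}, first proof & unique root, subset bound, threshold identity & median of medians (cited)\\
\citet{raja2026}, second proof & bitonicity, by induction on $\kappa$ & median of medians (cited)\\
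This paper & the equivalence \eqref{eq:chain} & merging and thinning (proved)\\
\bottomrule
\end{tabular}
\caption{Ingredients of the three proofs of the $\calO(K)$ bound.}
\label{tab:comparison}
\end{table}

To make either earlier proof self-contained, one must add a search by rank, the count of entries
dominated by a median of group medians, and the solution of
$T(n)\le T(n/5)+T(7n/10)+\calO(n)$ with its roundings. Lemma~\ref{lem:pivot} replaces all three with a
geometric series.

Our aim has been a short proof. We have not tuned constants or run experiments, and we do not expect
Algorithm~\ref{alg:main} to outrun the CPU and GPU kernels of \citet{raja2026}. The merges within a
round are independent and have sizes fixed in advance, so it may be worth testing the thinned pivot as
the worst-case fallback in such kernels.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. The proofs have not been formally
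verified.

\clearpage
\appendix

\section{Proofs for Section~\ref{sec:algorithm}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

A sum $\sum_{j\in S}(z_j-t)$ is largest when $S$ collects exactly the positive terms. Therefore
\begin{equation}\label{eq:chain}
  t\le\tau
  \iff \sum_{j\in S}(z_j-t)\ge1\ \text{ for some }S
  \iff \sum_{j:\,z_j>t}(z_j-t)\ge1 .
\end{equation}
Taking $t=\tau$ gives $\sum_{j\in A}(z_j-\tau)\ge1$. So $A\ne\emptyset$ and $H_{\bfz}(A)\ge\tau$, and
equality holds because $\tau$ is the maximum. \qed

\subsection{Proof of Lemma~\ref{lem:pivot}}\label{app:pivot}

Merging four sorted lists takes constant time per entry, and the rounds handle
$N+N/2+N/4+\dots<2N$ entries in total. This gives the time bound.

Let $J$ be either $[p,\infty)$ or $(p,\infty)$. We follow the fraction of the surviving entries that
lie in $J$. In round $i$, each merged list has length $L=2^{i+1}$, and its entries in $J$ form a
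prefix, say of length $r$. Thinning changes the fraction in this list from $r/L$ to
$2\lfloor r/2\rfloor/L$, a drop of $0$ or $1/L$. The lists have equal lengths, so the overall fraction
drops by between $0$ and $2^{-(i+1)}$. Summing over $i=1,\dots,h$,
\[
  0\;\le\;(\text{initial fraction in }J)-(\text{final fraction in }J)\;<\;\tfrac12 .
\]
Since $p$ is in position $\lceil 2^h/4\rceil$ of the $2^h$ final entries, at least $\frac14$ of them
are $\ge p$ and fewer than $\frac14$ are $>p$. Hence at least $\frac14$ of the initial entries are
$\ge p$, and fewer than $\frac34$ are $>p$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Running time.}
In each iteration $|U|<4N$, so by Lemma~\ref{lem:pivot} the iteration costs $\calO(N)$. It deletes
from $U$ either all entries $\le p$ or all entries $\ge p$, hence at least $N/4$ entries. The values
of $N$ therefore sum to at most $4K$, and the total time, including the last line, is $\calO(K)$.

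\medskip\noindent\emph{Value.}
The loop maintains the following invariant, for some $a\le\tau<b$:
\begin{quote}
$U$ lists the logits in the interval $(a,b)$, and $c$ and $s$ are the count and sum of the logits
$\ge b$.
\end{quote}
It holds initially with $a=-\infty$ and $b=\infty$. In an iteration $p$ is an entry of $U$, so
$a<p<b$, and $c'$ and $s'$ are the count and sum of all logits $\ge p$. Thus
$s'-c'p=\sum_{j:\,z_j>p}(z_j-p)$. By Lemma~\ref{lem:test}, the first branch is taken exactly when
$p\le\tau$, and it restores the invariant with $a=p$. The second branch restores it with $b=p$.

At the end no logit lies in $(a,b)$, so the logits $\ge b$ are exactly those $>\tau$. By
Lemma~\ref{lem:test}, $c=|A|\ge1$ and $t=H_{\bfz}(A)=\tau$. By \eqref{eq:subsets}, the algorithm
returns $\calL(\bfz,y)$ and $\frac1{|A|}\mathbf{1}_A-\mathbf{1}_{\{y\}}$.

\medskip\noindent\emph{Subgradient.}
Keep the set $A$ fixed. By \eqref{eq:subsets}, the affine function
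$\bfz'\mapsto1-z'_y+H_{\bfz'}(A)$ is at most $\calL(\bfz',y)$ for every $\bfz'$, with equality at
$\bfz'=\bfz$. Its gradient $\frac1{|A|}\mathbf{1}_A-\mathbf{1}_{\{y\}}$ is therefore a subgradient of
$\calL(\cdot,y)$ at $\bfz$. \qed

\end{document}
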